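# On the Inertia of Weight Normalization: A Sharp Overparameterization Threshold for Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight normalization (WN) with Riemannian gradient descent is known to solve overparameterized matrix sensing at a linear rate, but the guarantee requires more measurements than the $m\times m$ target has entries. We determine what the algorithm does with $n$ Gaussian measurements in the compressive range $m\ll n\le m^{2-\gamma}$, for fixed ranks. It obeys a law of inertia: of the $r_A$ components of the target it learns exactly $\min(p,r_A)$, where $p$ counts the positive eigenvalues of an explicit $r\times r$ matrix fixed at initialization. From a zero magnitude, the probability of recovery tends to the probability that an $r\times r$ GOE matrix has at least $r_A$ positive eigenvalues. Overparameterization therefore has a sharp threshold at $r=2r_A$. From a positive definite magnitude, none is needed. We prove this for the unmodified algorithm when the nonzero eigenvalues of the target are equal, and with a perturbation of size $m^{-20}$ when they are distinct.

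## 1 Introduction

Weight normalization trains the direction and the magnitude of a weight separately (Salimans & Kingma, 2016). Its matrix version is used in low-rank fine-tuning (Lion et al., 2025). Wei, Zhang, Li and He (2025) gave it a theory in matrix sensing. They write a positive semidefinite target $A$ of rank $r_A$ as $X\Theta X^\top$, where $X$ has $r>r_A$ orthonormal columns and $\Theta$ is symmetric. They prove that randomly initialized Riemannian gradient descent (RGD) converges linearly for every bounded initial magnitude $\Theta_0$, with bounds that improve as $r$ grows.

Their sample requirement is of order $m^7$ for fixed ranks, and is never below $m^4$. Since $m(m+1)/2$ measurements determine any symmetric matrix, two basic questions remain. Does WN work when the measurements are compressive? If so, what does overparameterization buy?

We answer both for fixed ranks. Our contributions are as follows.

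❖ **A law of inertia.** Sampling noise gives a sign to each direction that has not yet learned anything. The signs persist, and only positive directions can learn. We identify a matrix $\Theta_\star$, computable before training, whose number of positive eigenvalues determines the outcome.

❖ **A sharp threshold.** From $\Theta_0=0$, the success probability has an exact limit, given by the Gaussian orthogonal ensemble (GOE). The limit equals $1/2$ at $r=2r_A-1$. It passes from $0$ to $1$ within $O(\sqrt{\log r_A})$ of that point.

❖ **Optimal dependence on the dimension.** For a flat spectrum, recovery needs only $n/m\to\infty$ and a constant stepsize. For distinct eigenvalues, the perturbed algorithm needs $n\ge m\log^{20}m$.

**Table 1.** Guarantees for WN with fixed ranks and spectrum.

| Result | Data | Conclusion | Role of $r$ |
|---|---|---|---|
| Wei et al. (2025) | $n\gtrsim m^7$ | recovery for every bounded $\Theta_0$ | improves upper bounds |
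| Wei et al. (2026), modified update | all of $A$ | recovery | improves upper bounds |
| **Theorem 3.1** | $m\ll n\le m^{2-\gamma}$ | recovery if and only if $p\ge r_A$ | threshold at $2r_A$ for $\Theta_0=0$ |

### 1.1 Related work

**Overparameterized matrix sensing.** The factorization $YY^\top$ has no spurious local minima under restricted isometry (Bhojanapalli et al., 2016). Gradient descent on it approaches the target from a small initialization (Stöger & Soltanolkotabi, 2021), but only at a sublinear final rate (Xiong et al., 2024). Sample sizes nearly linear in $m$ are also known for preconditioned descent (Xu et al., 2023), spectral initialization (Stöger & Zhu, 2024) and rank-one alternating least squares (Lee & Stöger, 2023). The work closest to ours is Wei et al. (2025), whose algorithm we analyze. Its sequel (Wei et al., 2026) proves guarantees for fully observed matrices and treats sensing numerically.

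**Signs and sampling noise.** Flows that act by congruence, and so preserve inertia, are classical (Helmke & Moore, 1994). Refinetti et al. (2021) found a binomial success probability for feedback alignment, caused by the fixed signs of the feedback weights. In our problem nothing fixes the signs explicitly, since the magnitude is refitted at every step. Liu et al. (2026) study another effect of sampling noise on training, namely that it can shorten plateaus.

**Saddle avoidance.** We adapt the stable-manifold argument of Lee et al. (2019) and the coupling argument of Jin et al. (2017). These exclude strict saddles. Our main work is to determine whether the trajectory meets a saddle or a trap.

**Notational conventions.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\mathrm{polar}(Y)=Y(Y^\top Y)^{-1/2}$. Asymptotic notation refers to $m\to\infty$ and is uniform in the iteration number.

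## 2 Problem formulation

Let $A=U\Sigma U^\top\in\mathbb R^{m\times m}$ have nonzero eigenvalues $1=\lambda_1\ge\dots\ge\lambda_{r_A}>0$. The spectrum is *flat* if these are equal and *simple* if they are distinct. Let $\mathcal M(Z)=(\langle M_i,Z\rangle)_{i\le n}$. The $M_i$ are independent symmetric Gaussian matrices with variance $1/n$ on the diagonal and $1/(2n)$ off it. For $r\ge r_A$, the WN objective is

$$f(X,\Theta)=\tfrac14|\mathcal M(X\Theta X^\top-A)|^2,\qquad X^\top X=I_r,\quad \Theta=\Theta^\top. \tag{1}$$

### 2.1 Solving WN via Riemannian optimization

Let $G_t$ be the Riemannian gradient of $f$ in $X$ at $(X_t,\Theta_t)$, for the embedded metric. RGD is Algorithm 1 of Wei et al. (2025), with their magnitude stepsize $2$:

$$X_{t+1}=\mathrm{polar}(X_t-\eta G_t),\qquad \Theta_{t+1}=\Theta_t-2\nabla_\Theta f(X_{t+1},\Theta_t). \tag{2}$$

The direction $X_0$ is uniformly random. The magnitude is $\Theta_0=b_m\bar\Theta$, where $b_m\in[0,1]$ and $\bar\Theta$ is a fixed invertible symmetric matrix with $\|\bar\Theta\|\le2$. This includes $\Theta_0=0$ and $\Theta_0=I$. We write $Z_t=X_t\Theta_tX_t^\top$.

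*Perturbed RGD* differs only for $t<t_{\rm p}:=\lceil(n/m)^4\rceil$. Before the magnitude update, it replaces $X_{t+1}$ by $\mathrm{polar}(X_{t+1}+m^{-20}\Xi_t)$. The $\Xi_t$ are independent and uniform in the unit Frobenius ball.

## 3 On the inertia of WN

### 3.1 Main results

Define

$$\Theta_\star=X_0^\top\,\mathcal M^*\mathcal M(A)\,X_0+\eta\,\frac mn\,\|A\|_F^2\,\Theta_0,$$

and let $p$ be its number of positive eigenvalues.

**Theorem 3.1 (Law of inertia).** Fix $r\ge r_A$, $\Sigma$, $\bar\Theta$, $\gamma\in(0,1)$ and a stepsize $0<\eta\le\eta_0(r,\Sigma)$. Let $m\to\infty$ with $n\le m^{2-\gamma}$, in either of the following settings.

- (a) The algorithm is RGD, the spectrum is flat, and $n/m\to\infty$.
- (b) The algorithm is perturbed RGD, the spectrum is simple or flat, and $n\ge m\log^{20}m$.

With probability tending to one, there is a finite time $t_\star$ with these properties.

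i) If $p\ge r_A$, then $\|Z_t-A\|_F\le(1-c)^{t-t_\star}$ for all $t\ge t_\star$, where $c=c(r,\Sigma,\eta)>0$.

ii) If $p<r_A$, then $Z_t$ is within $o(1)$ of a best rank-$p$ approximation of $A$ for all $t\ge t_\star$. Moreover,
$$\inf_{t\ge0}\|Z_t-A\|_F^2\ge\sum_{i>p}\lambda_i^2-o(1).$$

In setting (b), one can take $t_\star=\lceil(n/m)^4\rceil$.

Let $\pi(r,r_A)$ be the probability that an $r\times r$ GOE matrix has at least $r_A$ positive eigenvalues.

**Corollary 3.2.** In either setting, if $b_m\ll\sqrt n/m$, and in particular if $\Theta_0=0$, then
$$\mathbb P(Z_t\to A)\longrightarrow\pi(r,r_A).$$
If $b_m\gg\sqrt n/m$, this probability tends to $1$ when $\bar\Theta$ has at least $r_A$ positive eigenvalues, and to $0$ otherwise.

*Proof.* We have $X_0^\top AX_0=O_{\mathbb P}(1/m)=o_{\mathbb P}(n^{-1/2})$. By the central limit theorem, $\sqrt n\,X_0^\top\mathcal M^*\mathcal M(A)X_0$ therefore converges in law to a GOE matrix. The other term of $\Theta_\star$ has order $b_mm/n$. ∎

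**Overparameterization has a threshold at twice the rank.** By symmetry, $\pi(2r_A-1,r_A)=1/2$. The number of positive GOE eigenvalues has mean $r/2$ and fluctuations of order $\sqrt{\log r}$ (O'Rourke, 2010). Thus, as $r_A\to\infty$, $\pi(r,r_A)$ tends to $1$ or $0$ according as $(r-2r_A)/\sqrt{\log r_A}$ tends to $+\infty$ or $-\infty$. Without overparameterization, $\log\pi(r,r)\sim-r^2(\log3)/4$ (Dean & Majumdar, 2008).

**The initial magnitude is remembered.** With infinite data, (2) sets $\Theta_1=X_1^\top AX_1\succeq0$, whatever $\Theta_0$ is. With compressive data, $\Theta_0=I$ gives recovery even for $r=r_A$, while $\Theta_0=-I$ learns nothing for any fixed $r$. The matrix sensing experiments of Wei et al. (2025) start from positive multiples of the identity, which is the favorable case.

### 3.2 A geometric proof sketch

This subsection and Section 4 give intuition. The appendices contain the proof.

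Let $N=(\mathcal M^*\mathcal M-\mathcal I)(A-Z)$ be the sampling noise, and let $B=A+N$. Suppose that $N$ is frozen and time is continuous. Then $\Theta=X^\top BX$ and $\dot X=(I-XX^\top)BX\Theta$, so

$$\dot\Theta=Q\Theta+\Theta Q,\qquad Q=X^\top B(I-XX^\top)BX\succeq0.$$

Thus $\Theta$ moves by congruence, and Sylvester's law preserves its inertia. The overlap of a direction with the target grows if its eigenvalue is positive and shrinks if it is negative.

Initially the signal contributes order $1/m$ to $\Theta$ and the noise contributes order $n^{-1/2}$. For $n\ll m^2$, the noise decides the signs. The first step also moves $X$ by about $\eta NX_0\Theta_0$. This correlates $X_1$ with the noise and produces the second term of $\Theta_\star$.

## 4 A closer look at the saddle phase

The noise is not frozen. Each time a component is learned, $N$ changes by order $\sqrt{m/n}$, which can be far larger than the eigenvalues whose signs we follow. Three facts protect those signs.

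First, the new noise is a positive multiple of the old noise plus a part that has not yet influenced the unlearned directions. We call that part *fresh*.

Second, this description survives arbitrarily long plateaus. The unlearned directions reach the edges of the noise spectrum, and the decrease of the loss holds them there. Vectors at the edges are automatically uncorrelated with fresh noise.

Third, the negative directions pass through each transition almost unchanged. Learning a component therefore uses up exactly one positive direction.

While a positive direction remains, the plateau has negative curvature and is eventually left. When none remains, the iterates stay forever near a point that is a saddle of the population loss.

## 5 Conclusion

In compressive matrix sensing, the outcome of WN is decided by the inertia of one small matrix. Overparameterization supplies positive directions, and a positive definite initial magnitude supplies them at no cost.

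Our results are asymptotic with fixed ranks, so the threshold is obtained by letting $m\to\infty$ before $r_A\to\infty$. We do not bound $t_\star$ in setting (a), and we do not treat spectra that are neither flat nor simple. Removing the perturbation for simple spectra remains open. The obstacle is to exclude very long visits to saddles at which components are learned out of order.

## A More on backgrounds

Put
$$k=r_A,\qquad \epsilon=\sqrt{m/(2n)},\qquad \delta=m^{-\gamma/4},\qquad \mathcal E=\mathcal M^*\mathcal M-\mathcal I,\qquad \Pi=I-UU^\top.$$
For large $m$, we have $\delta\le\epsilon^{\gamma/2}$ and $n^{-1/2}\le\epsilon^2\delta$.

Let $\mathcal S$ be the space of symmetric matrices with range in $\mathrm{span}(U)$. For $S\in\mathcal S$, let $W(S)=\Pi\mathcal E(S)\Pi/\epsilon$. Let $V$ be an orthonormal basis of $\mathrm{span}(U,X_0)$, and let $\mathrm{dist}(X)=\|(I-VV^\top)X\|$.

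### A.1 Semicircular families

We use the following standard facts (Bożejko et al., 1997). On the full Fock space over $\mathcal S$, let $\ell(S)$ be the left creation operator and let $\varphi$ be the vacuum state. The operator $\mathsf w(S)=\ell(S)+\ell(S)^*$ has the semicircle law of radius $2\|S\|_F$. The Wick products
$${:}S_1\cdots S_l{:}=\sum_{i=0}^l\ell(S_1)\cdots\ell(S_i)\,\ell(S_{i+1})^*\cdots\ell(S_l)^*$$
are polynomials in $\mathsf w$, have mean zero for $l\ge1$, and satisfy

$$\mathsf w(S)\,{:}S_1\cdots S_l{:}={:}SS_1\cdots S_l{:}+\langle S,S_1\rangle\,{:}S_2\cdots S_l{:}. \tag{3}$$

The analogous rule holds on the right. For $\|S\|_F=1$, we have ${:}S^l{:}=\mathsf U_l(\mathsf w(S))$, where the $\mathsf U_l$ are the orthonormal polynomials of the semicircle law. For $0\le c<1$,

$$\sum_{l\ge0} c^l\,\mathsf U_l(2\cos\alpha)\mathsf U_l(2\cos\beta)=\frac{1-c^2}{|1-ce^{i(\alpha+\beta)}|^2\,|1-ce^{i(\alpha-\beta)}|^2}\ge\frac{1-c^2}{(1+c)^4}. \tag{4}$$

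### A.2 Gaussian estimates

The following statements hold in probability.

**(P1)** $\|\mathcal E(Z)\|\le C\epsilon\|Z\|_F$ for all symmetric $Z$ of rank at most $20r$.

**(P2)** $\|U^\top X_0\|^2\le\delta n^{-1/2}$. For bounded symmetric $S,S'$ with range in $\mathrm{span}(V)$,
$$V^\top\mathcal E(S)V=O(\epsilon^2\delta),\qquad V^\top\mathcal E(S)\mathcal E(S')V=\epsilon^2\big(\langle S,S'\rangle I+O(\delta)\big).$$

**(P3)** For every noncommutative polynomial $q$, $\|q(W)\|\le\|q(\mathsf w)\|+o(1)$ on $\mathrm{span}(U)^\perp$, and $X_0^\top q(W)X_0\to\varphi(q(\mathsf w))I$.

**(P4)** All eigenvalues of $\Theta_\star$ have modulus $\asymp n^{-1/2}+b_m\epsilon^2$.

Here (P1) is restricted isometry (Candès & Plan, 2011) combined with polarization.

For (P2), the matrices $V^\top M_iV$ have fixed size, so $V^\top\mathcal E(S)V=O_{\mathbb P}(n^{-1/2})$. Given these matrices, the parts of $\mathcal E(S)V$ and $\mathcal E(S')V$ orthogonal to $V$ have independent Gaussian pairs of entries with covariance $\langle\mathcal MS,\mathcal MS'\rangle/(2n)$. Their products concentrate with error $O_{\mathbb P}(\epsilon^2m^{-1/2})$.

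For (P3), condition on the matrices $U^\top M_iU$. The $W(S)$ are then jointly GOE and independent of $X_0$, with covariance $\langle\mathcal MS,\mathcal MS'\rangle\to\langle S,S'\rangle$. Norms and normalized traces of polynomials in independent GOE matrices converge to those of a free semicircular family (Schultz, 2005).

For (P4), every limit law of the normalized $\Theta_\star$ is a nonzero linear combination of a GOE matrix and $\bar\Theta$. Such a matrix is almost surely invertible.

By passing to subsequences and using Skorokhod's representation, we may fix a sequence of instances on which (P1)–(P4) and Lemma B.2 below hold. The rest of the argument is deterministic. Constants may depend on this sequence, except in Lemmas B.1 and B.2, which use only (P1).

We will often use one consequence of (P1) and (P2). If $X$ is bounded, $\mathrm{dist}(X)\le d$, and $S,S'$ have the form $X(\cdot)X^\top$ with bounded middle factors, then

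$$X^\top\mathcal E(S)X=O(\epsilon^2\delta+\epsilon d),\qquad X^\top\mathcal E(S)\mathcal E(S')X=\epsilon^2\big(\langle S,S'\rangle X^\top X+O(\delta+d)\big). \tag{5}$$

We apply this with the columns of $U$ appended to $X$.

## B Proof strategies and supporting lemmas

### B.1 Proof strategies

We drop time indices when possible and mark the next iterate by $+$. Put $L=4f$ and
$$P=XX^\top,\qquad N=\mathcal E(A-Z),\qquad B=A+N,\qquad K=X^\top BX-\Theta,\qquad g=(I-P)BX.$$
Then

$$-G=g\Theta+\tfrac12X(K\Theta-\Theta K),\qquad \Theta^+=X^{+\top}\big(A+\mathcal E(A-X^+\Theta X^{+\top})\big)X^+. \tag{6}$$

Let $\Gamma_t=\|G_t\|_F+\|\Theta_t-\Theta_{t-1}\|_F$ and $F(X)=\min_\Theta f(X,\Theta)$. Let $\mathcal A_j$ be the set of best rank-$j$ approximations of $A$.

The perturbation in setting (b) adds $O(m^{-20})$ to each one-step estimate for $t<t_{\rm p}$. These terms total less than $m^{-15}$, and no estimate is needed to better accuracy than $m^{-10}$. We suppress them outside Lemma B.2.

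The algorithm commutes with rotations $(X,\Theta)\mapsto(XO,O^\top\Theta O)$. A time has *level* $j$ if, after such a rotation,
$$X=[X_a,Y],\qquad \Theta=\mathrm{diag}(\Theta_a,\Theta_b),$$
where $X_a$ has $j$ columns, $X_a\Theta_aX_a^\top$ is within $o(1)$ of $\mathcal A_j$, and $\Theta_b=o(1)$.

At such a time, let $R$ denote the unlearned part of $A$. For a simple spectrum, it is $A$ minus its best rank-$j$ approximation. For a flat spectrum, it is the projector onto $\mathrm{span}(U)\cap\mathrm{span}(X_a)^\perp$. Define
$$a=U^\top Y,\qquad y=\Pi Y,\qquad T=\epsilon\,y^\top W(R)y,\qquad s=\|T\|\lesssim\epsilon,\qquad \sigma=s/\epsilon.$$
Let $a_+$ and $a_-$ be $a$ times the positive and negative spectral projectors of $T$. Call $S\in\mathcal S$ *fresh* if it is orthogonal to $R$ and to every $S'\in\mathcal S$ with $RS'=0$.

A time of level $j<k$ is *regular* if the following conditions hold.

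- **(R1)** $s\gtrsim\epsilon^2\log(1/\epsilon)$. All eigenvalues of $T$ have modulus $\asymp s$, and exactly $r-p$ are negative.
- **(R2)** $\Gamma+\|a\|\lesssim\sqrt s$ and $\|a_-\|=o(\sqrt s)$.
- **(R3)** $\mathrm{dist}(Y)\lesssim\sigma$.
- **(R4)** $y^\top W(S)y=o(\sigma)$ for bounded fresh $S$. Also $y^\top{:}S_1\cdots S_l{:}\,y=o(1)$ for fixed $l$ and bounded letters of which at least one is fresh. Here the Wick polynomial is evaluated at $W$.

It is an *entry time* if, in addition:

- **(R5)** Every limit point of the matrix-valued spectral measure $y^\top\mathbf 1\{W(R)\in d\lambda\}y$ dominates $c\,\mu_R(d\lambda)I$. Here $c>0$, and $\mu_R$ is the semicircle law of radius $\rho=2\|R\|_F$.

At regular times, $\epsilon\ll\sqrt s\ll\sigma$. By (5), also $\|y^\top W(S)y\|\lesssim\sigma\|S\|$ for all $S\in\mathcal S$.

We show that the trajectory reaches an entry time of level $0$, and then alternates between regular plateaus and short transitions.

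### B.2 Supporting lemmas

**Lemma B.1 (Descent).** We have $\|\Theta_t\|\le2$ and
$$L^+\le L-c\big(\|G\|^2+\|\Theta^+-\Theta\|^2\big),$$
so $\sum_t\Gamma_t^2=O(1)$. Moreover,
$$\|K^+\|\lesssim\epsilon\|\Theta^+-\Theta\|,\qquad \|\Theta^+-\Theta\|\lesssim\|K\|+(\|g\|+\epsilon)\|G\|.$$
If $L\le c$ at an unperturbed step, then $L^+\le(1-c)L$.

Call $t\ge1$ *$D$-quiet* if $\Gamma_i\le D^{-3}$ for $t\le i\le t+D$. By Lemma B.1, all but $O(D^7)$ times are $D$-quiet.

**Lemma B.2 (Saddles).** In setting (a), for almost every $X_0$, the iterates converge to a critical point of $f$ with positive semidefinite Hessian.

In setting (b), let $D\in\{\lceil\epsilon^{-1/8}\rceil,\lceil\epsilon^{-9/8}\rceil\}$. With probability tending to one, every $D$-quiet $t\le t_{\rm p}$ with $D\epsilon(\|g_t\|+\epsilon)\le\epsilon^{1/4}$ satisfies $\nabla^2F(X_t)\succeq-\epsilon^{-1/9}/D$.

**Lemma B.3 (Order of learning).** All but $o(1/\epsilon)$ times have a level. In setting (b), we count only $t\le t_{\rm p}$.

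**Lemma B.4 (Initialization).** There is an entry time of level $0$ at $t=O(\epsilon^{-2}\log m)$.

**Lemma B.5 (Plateau).** Let $t_0$ be an entry time of level $j$, and let $M$ be a constant. Let $t_1\ge t_0$ be the first time with $\|a\|^2\ge Ms$. Then all times from $t_0$ to $t_1$ are regular of level $j$, and the constants in (R1) and (R3) do not depend on $M$. At those times that exceed $t_0+\epsilon^{-3}$, we have $s\asymp\epsilon$. If $j=p$, then $t_1=\infty$.

**Lemma B.6 (Transition).** Let $t_1$ be regular of level $j$ with $\|a\|^2\ge Ms$, where $M$ is large in terms of the constants in (R1) and (R3). In setting (b), assume $t_1+1/s\le t_{\rm p}$. Then some time in $[t_1,t_1+1/s]$ has a level $j'$ with $j<j'\le p$. If $j'<k$, it is an entry time.

## C Proofs

### C.1 Proof of Lemma B.1

By (6) and (P1), $\|\Theta^+\|\le1+O(\epsilon)$. By (P1), the derivatives of $f$ are bounded on bounded sets, independently of $m$. For small $\eta$, the direction step therefore decreases $L$ by at least $c\|G\|^2$.

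Write $\Delta=\Theta^+-\Theta$. Since $L$ is quadratic in $\Theta$, the magnitude step decreases it by $(1+O(\epsilon))\|\Delta\|_F^2$. Formula (6) also gives
$$K^+=-X^{+\top}\mathcal E(X^+\Delta X^{+\top})X^+,\qquad \Delta=K+X^{+\top}AX^+-X^\top AX+O(\epsilon\|G\|).$$
The bound on $\Delta$ follows from $X^+=X+\eta g\Theta+O(\|K\|+\|G\|^2)$ and $(I-P)AX=g+O(\epsilon)$. The same identity gives $\|K\|\lesssim\|\Delta\|+\|G\|$.

Finally, let $d=\|A-Z\|_F\le\lambda_k/2$. Then
$$\|(I-P)A\|\lesssim\|(I-P)AZ\|\le\|G\|+O(\epsilon d),\qquad X^\top(A-Z)X=K+O(\epsilon d).$$
Hence $d\lesssim\|G\|+\|\Delta\|$. Since $L\asymp d^2$, this gives the contraction. ∎

### C.2 Proof of Lemma B.2

**Setting (a).** The preceding proof shows that each step decreases $f$ by at least a constant times its squared length, and that its length is at least a constant times the gradient norm. Bounded sequences with these properties converge to critical points when $f$ is analytic (Absil et al., 2005).

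Suppose that a critical point has a Hessian $H$ with a negative eigenvalue. A number $\lambda\ne0$ is an eigenvalue of the linearized update exactly when
$$\begin{pmatrix}\lambda H_{XX}+\lambda(\lambda-1)/\eta&\lambda H_{X\Theta}\\ \lambda H_{\Theta X}&H_{\Theta\Theta}+(\lambda-1)/2\end{pmatrix}$$
is singular. This symmetric matrix equals $H$ at $\lambda=1$ and is positive definite for large $\lambda$. So there is an eigenvalue $\lambda>1$.

Let $\zeta=(\zeta_X,\zeta_\Theta)$ be a unit left eigenvector for it. The derivative of the update in $\Theta$ is $O(\eta+\epsilon)$, so $\|\zeta_\Theta\|\lesssim\eta+\epsilon$.

In a norm adapted to the unstable and center-stable subspaces, differences outside a narrow cone around the center-stable subspace remain outside it and expand. Thus, given $c'>0$, there is a neighborhood such that the difference $z$ of any two orbits staying in it forever satisfies $|\zeta(z)|\le c'\|z\|$.

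Since $\Theta_0$ is fixed, we must also check transversality. Tangent vectors $(\xi,\vartheta)$ evolve by
$$\xi^+=\xi+O(\eta)(\|\xi\|+\|\vartheta\|),\qquad \|\vartheta^+\|\le C\|\xi^+\|+C\epsilon\|\vartheta\|.$$
For small $\eta$, the cone $\|\vartheta\|\le2C\|\xi\|$ is invariant, and $\|\xi^+\|\ge\|\xi\|/2$ on it. The derivative of $X_0\mapsto(X_t,\Theta_t)$ therefore has its range in this cone, and is onto in the $X$-component. In the neighborhood, this range contains a vector $z$ with $|\zeta(z)|\ge c\|z\|$.

Take $c'<c$. The set of $X_0$ whose orbits stay in the neighborhood from time $t$ onward then has no Lebesgue density point, so it is null. A countable union over times and neighborhoods finishes the proof.

**Setting (b).** By (P1), $(X,K)$ are valid coordinates, with bounded derivatives, and $G=\nabla F(X)$ when $K=0$. Condition on everything except $\Xi_{t-1}$.

Let $H$ be the Hessian of $F$ at the unperturbed $X_t$, compressed to the horizontal space $\{\xi:X_t^\top\xi=0\}$. Rotation invariance shows that it differs from the full Hessian by $O(\|\nabla F\|)$.

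Suppose that two values of $\Xi_{t-1}$ violate the conclusion and differ along a fixed bottom eigenvector of $H$. Both orbits stay in a ball of radius $O(D^{-2})$ for $D$ steps. The derivative of $K$ in a horizontal direction, at fixed $\Theta$, is $O(\|g\|+\epsilon)$. By the formula for $K^+$ in C.1, the differences $(\xi,\kappa)$ of the two orbits satisfy
$$\xi^+=(I-\eta H)\xi+O(\|\kappa\|+D^{-2}\|\xi\|),\qquad \|\kappa^+\|\le o(1)\|\kappa\|+C\big(\epsilon(\|g_t\|+\epsilon)+D^{-2}\big)\|\xi\|.$$
The initial $\kappa_t$ is bounded by the last term as well. That coefficient is $o(1/D)$.

Put $\varrho=\|I-\eta H\|\ge1+c\epsilon^{-1/9}/D$. Induction gives, for $i\le D$,
$$\|\xi_{t+i}-(I-\eta H)^i\xi_t\|_F=o(\varrho^i\|\xi_t\|_F).$$
Consequently $\|\xi_t\|\le\exp(-c\epsilon^{-1/9})$. The violating set has width at most $Cm^{20}\exp(-c\epsilon^{-1/9})$ in the chosen direction, and its probability is at most $C\sqrt m$ times this width. Since $\log m\le\epsilon^{-1/10}$, we may take a union bound over $t\le t_{\rm p}$. ∎

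### C.3 Proof of Lemma B.3

Let $x\in\mathrm{span}(X)$ be a unit eigenvector of $Z$ with eigenvalue $\theta$, and let $u\perp X$ be a unit vector. Rotating $x$ toward $u$ gives $Z'=\theta(ux^\top+xu^\top)$ and $Z''=2\theta(uu^\top-xx^\top)$. Along this geodesic, the second derivatives of both $f$ and $F$ are at most

$$-\theta\big(u^\top Au-\theta+O(\epsilon)\big)+O(\|K\|). \tag{7}$$

All but $O(\epsilon^{-7/8})$ times are $\lceil\epsilon^{-1/8}\rceil$-quiet. At those times, $AZ=Z^2+o(1)$ and $\Theta=X^\top AX+o(1)$. Thus $Z$ is within $o(1)$ of the restriction of $A$ to an invariant subspace, and the remaining directions of $X$ are nearly orthogonal to $U$. For a flat spectrum, this proves the lemma.

For a simple spectrum, suppose that the subspace contains the eigenvector of $\lambda_l$ but not that of some $\lambda_i>\lambda_l$. Then (7) gives curvature at most $-\lambda_l(\lambda_i-\lambda_l)+o(1)$, contrary to Lemma B.2. ∎

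### C.4 Proof of Lemma B.4

Put
$$h=2\eta\epsilon^2\|A\|_F^2,\qquad s_t=(1+h)^t\|\Theta_\star\|,\qquad \beta_t=\sum_{i<t}\|\Theta_i\|,\qquad e_t=e^{C\beta_{t+1}}(\delta+\epsilon\beta_{t+1}).$$
Let $t_0$ be the first time with $s_t\ge c_0\epsilon^2\log(1/\epsilon)$. By (P4), $t_0=O(\epsilon^{-2}\log m)$.

We prove by induction up to $t_0$ that $\|U^\top X_t\|\le\epsilon$, that $\|\Theta_1\|\lesssim s_0$, and that $\|\Theta_t\|\le2s_t$ for $t\ge2$. These bounds give $\epsilon^2\beta_{t+1}\lesssim s_t$. For small $c_0$, we then have $e^{C\beta_{t+1}}\le\epsilon^{-\gamma/8}$, and so
$$\max_te_t+\sum_the_t=o(1).$$

By (6), $\|G_t\|\lesssim\epsilon\|\Theta_t\|$, so $\|X_t-X_0\|\lesssim\epsilon\beta_t$. By (5),
$$\|U^\top G_t\|\lesssim\|\Theta_t\|\big(\|U^\top X_t\|+\epsilon^2(\delta+\beta_t)\big).$$
Gronwall's inequality gives $\|U^\top X_t\|\lesssim e^{C'\beta_t}(\|U^\top X_0\|+\epsilon^2\beta_t)$. For $C\ge2C'$, (P2) then yields $\|U^\top X_{t+1}\|\lesssim\epsilon e_t$ and $\|U^\top X_{t+1}\|^2\lesssim e_ts_t$. It follows that
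$$X_{t+1}-X_t=\eta N_tX_t\Theta_t+O(\epsilon e_t\|\Theta_t\|).$$

For bounded $S\in\mathcal S$, let $T_t(S)=X_t^\top\mathcal E(S)X_t$. By (5) and (6),

$$T_{t+1}(S)=T_t(S)+2\eta\epsilon^2\langle S,A\rangle\Theta_t+O(\epsilon^2e_t\|\Theta_t\|), \tag{8}$$

$$\Theta_{t+1}=T_{t+1}(A)+O\big(e_ts_t+\epsilon^2(\delta+\beta_{t+1})\|\Theta_t\|\big).$$

At $t=0$, these give $T_1(A)=\Theta_\star+o(s_0)$ and $\Theta_1=O(s_0)$. Hence $T_2(A)=\Theta_\star+o(s_0)$. For $t\ge2$, they give
$$T_{t+1}(A)=(1+h)T_t(A)+O(he_ts_t).$$
Thus both $T_t(A)$ and $\Theta_t$ equal $(1+h)^t\Theta_\star+o(s_t)$ for $t\ge2$. This closes the induction and proves (R1)–(R3) at $t_0$.

For $S\perp A$, summing (8) gives the first part of (R4). Its second part and (R5) follow from (P3), because $X_{t_0}=X_0+o(1)$. ∎

### C.5 Proof of Lemma B.5

We assume (R1)–(R3) with relaxed constants and improve them. The constant $M$ enters only through vanishing terms and the exceptional steps defined in Step 2.

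**Step 1: the learned block relaxes.** We have $\|g_a\|\lesssim\Gamma$, where $g=[g_a,g_b]$. The gap in the spectrum of $A$ then gives $\|\Pi X_a\|+\|A-Z-R\|\lesssim\epsilon+\Gamma$. Also $\|g\|\lesssim\sqrt s$, and

$$\Theta_b=a^\top\Sigma a+T+O\big(\epsilon(\epsilon+\Gamma+\|a\|)\big). \tag{9}$$

By Lemma B.1, $\Theta^+-\Theta=O(\sqrt s\,\Gamma)$. A rotation of that size restores block-diagonal form. A further block-diagonal rotation gives

$$\begin{aligned}X_a^+&=X_a+\eta g_a\Theta_a+Y\,O(\sqrt s\,\Gamma)+O(\Gamma^2),\\ Y^+&=Y+\eta g_b\Theta_b+X_a\,O(\sqrt s\,\Gamma)+O(\Gamma^2).\end{aligned} \tag{10}$$

Since $g_a=BX_a-X_a\Theta_a+O(\|K\|)$ and $g_a\perp X_a$,
$$g_a^+=g_a+\eta(Rg_a\Theta_a-g_a\Theta_a^2)+o(\Gamma).$$
For a simple spectrum, the linear map here is a strict contraction. For a flat spectrum, $RX_a=0$, so
$$Rg_a=RNX_a+O(\epsilon\Gamma)=O(\epsilon^2+\epsilon\Gamma).$$
In both cases $\|g_a^+\|_F\le(1-c)\|g_a\|_F+O(\epsilon^2)+o(\Gamma)$. Moreover, $\Gamma_t\lesssim\|g_a\|+\|\Theta_t-\Theta_{t-1}\|+s^{3/2}$. After $O(\log(1/\epsilon))$ steps we therefore have

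$$\Gamma\lesssim s^{3/2}+\epsilon^2\lesssim\epsilon^{3/2}. \tag{11}$$

The level stays $j$, since $g_a$ stays small and the steps are small. The matrix $R$ is constant for a simple spectrum. For a flat spectrum, (10) gives

$$\|R^+-R\|\lesssim\|RX_a^+\|\lesssim\|RNX_a\|+\epsilon\Gamma+\Gamma^2. \tag{12}$$

During the relaxation, $a$, $y$ and $R$ move by $O(s\log(1/\epsilon))=o(\sqrt s)$. This preserves (R1)–(R5), so we may assume (11) from the start.

**Step 2: the overlap with the target.** By (9)–(11),
$$a^+=a+\eta\Sigma a(a^\top\Sigma a+T)+O(\epsilon s).$$
By (10) and (12), $y^+-y=O(\epsilon s)$ and $R^+-R=O(\epsilon^2)$. Hence $T^+-T=O(\epsilon^2s)$, and the positive and negative spectral projectors of $T$ move by $O(\epsilon^2)$. Since $\Sigma aa^\top\Sigma\succeq0$,
$$\|a_+^+\|_F\ge(1+cs)\|a_+\|_F-C\epsilon s,\qquad \|a_-^+\|_F\le(1-cs+C\|a\|^2)\|a_-\|_F+C\epsilon s.$$

Once $\|a_+\|$ exceeds a large multiple of $\epsilon$, it grows geometrically until $t_1$. This takes $O(s^{-1}\log(s/\epsilon^2))=o(\epsilon^{-2})$ steps, over which $\sum\|a_+\|^2=O(1)$. It follows that
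$$\|a_-(t)\|\lesssim\epsilon+\|a_-(t_0)\|\exp\Big(-c\sum_{t_0\le i<t}s(i)\Big).$$
This proves (R2). It also shows that $\|a\|\lesssim\epsilon$ outside an initial and a final stretch of $o(\epsilon^{-2})$ steps, which we call *exceptional*. If $j=p$, then $a=a_-$, so $t_1=\infty$.

**Step 3: slow equations.** Use the time $\tau=\eta\epsilon^2(t-t_0)$. Primes denote difference quotients, and integrals denote the corresponding sums. Put $\hat T=T/\epsilon$ and $\omega=\epsilon^{\gamma/2}+(\epsilon^2+\|a\|^2)/s$. By (9)–(11),

$$y'=(W(R)y-y\hat T)\hat T+O(\sigma\omega). \tag{13}$$

Let $\chi$ be the maximum of $\|y^\top W(S)y\|$ over fresh unit $S$. We claim that

$$\|R'\|\lesssim\epsilon^{\gamma/2}+\sigma\chi+\sigma\omega. \tag{14}$$

Only the flat case needs proof. Let $J=A-R$. By (11), $X_a=(I+\mathcal E(R))AX_a+O(\epsilon^{3/2})$, and
$$A-Z=R-\mathcal E(R)J-J\mathcal E(R)-Y\Theta_bY^\top+O(\epsilon^{3/2}).$$
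Take unit vectors $u\in\mathrm{range}(R)$ and $v\in\mathrm{range}(J)$. The matrix $S=(uv^\top+vu^\top)/2$ is fresh. Up to $O(\epsilon^{5/2})$, the number $u^\top N(I+\mathcal E(R))v$ equals
$$u^\top\mathcal E(R)v+u^\top\mathcal E(R)^2v-2\,\mathrm{Tr}\big(J\mathcal E(S)\mathcal E(R)\big)-\mathrm{Tr}\big(\Theta_bY^\top\mathcal E(S)Y\big).$$
The first three terms are $O(\epsilon^2\delta)$ by (P2), since $u\perp v$ and $S\perp R$. The last is $O(\epsilon\|\Theta_b\|(\chi+\|a\|))$. Now (12) gives (14).

**Step 4: small $\sigma$.** Let $\sigma_0$ be a small constant, and let $\tau_0$ be the first time with $\sigma\ge\sigma_0$. Before $\tau_0$, (5) and (13) give, for fixed bounded $S$,

$$(y^\top W(S)y)'=2\langle S,R\rangle\hat T+O(\sigma^2+\sigma\omega). \tag{15}$$

Together with (14), this yields $\hat T'=2\|R\|_F^2\hat T+O(\sigma^2+\sigma\omega)$. Thus $\sigma$ grows exponentially, $\tau_0=O(\log(1/\epsilon))$, $\int_0^\tau\sigma\lesssim\sigma(\tau)$ and $\int\omega=o(1)$. Integrating,
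$$e^{-2\|R\|_F^2\tau}\,\hat T(\tau)=\hat T(0)+\sigma(0)\big(O(\sigma(\tau))+o(1)\big).$$
For small $\sigma_0$, this preserves (R1). Integrating (13) preserves (R3).

At times with $\sigma=o(1)$, (14) shows that $R$ has moved by $o(1)$. Then (15) preserves the first part of (R4). At times with $\sigma\gtrsim1$, that part follows from the second, which we prove next.

**Step 5: freshness up to $\tau_0+O(1)$.** Write $W=W(R(0))$. Using the actual $\hat T$, define
$$\tilde y'=(W\tilde y-\tilde y\hat T)\hat T,\qquad \tilde y(0)=y(0).$$
Since $\int\sigma=O(1)$, we have $\tilde y=\sum_lW^ly(0)C_l(\tau)$ with $\|C_l\|\le C^{l+1}/l!$.

By (3), multiplication by $\mathsf w(R)$ preserves the span of the Wick products that contain a fresh letter. So $\tilde y$ satisfies the second part of (R4) for $R(0)$.

Let $d=\|y-\tilde y\|+\|R-R(0)\|$. Then $\chi\lesssim d+o(1)$, and (13)–(14) give
$$d'\lesssim\sigma(d+\omega+o(1))+\epsilon^{\gamma/2}.$$
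By Gronwall's inequality, $d=o(1)$. This proves (R4) on the interval.

**Step 6: reaching the edges.** On bounded intervals after $\tau_0$, up to an error with vanishing integral,
$$\hat T'=Q\hat T+\hat TQ,\qquad Q=y^\top W^2y-\hat T^2\succeq0.$$
The limiting equation moves eigenvalues away from zero. So (R1) persists, and (R3) is now trivial.

Suppose that, along a subsequence, the plateau lasts for an unbounded slow time after $\tau_0$. Shift $\tau_0$ to zero and take a locally uniform limit. In the limit, $(\log|\det\hat T|)'=2\,\mathrm{Tr}\,Q$. Hence $\mathrm{Tr}\,Q$ is integrable, and $\hat T$ converges to an invertible matrix $\hat T_\infty$ with norm at most $\rho$.

The invertible matrix $C(\lambda,\tau)=\sum_l\lambda^lC_l(\tau)$ solves $C'=C(\lambda\hat T-\hat T^2)$. By (R5) and $\tilde y^\top\tilde y=I+o(1)$,
$$\sup_\tau\int\|C(\lambda,\tau)\|_F^2\,\mu_R(d\lambda)<\infty.$$

Suppose that $\hat T_\infty$ has an eigenvalue of modulus less than $\rho$. Then $\lambda\hat T_\infty-\hat T_\infty^2$ has a positive eigenvalue for all $\lambda$ in a subinterval of $(-\rho,\rho)$. A linear system whose coefficients converge to such a symmetric matrix has an exponentially growing solution. This contradicts Fatou's lemma.

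A diagonal argument now gives a time, regular along with all earlier plateau times, at which $\hat T^2=\rho^2I+o(1)$.

**Step 7: staying at the edges.** Let $\bar B=A+\mathcal E(R)$, with the current $R$. Since $A-Z=R+O(\epsilon)$, (P1) and (P2) give
$$L=\|A\|_F^2+\|Z\|_F^2-2\langle\bar B,Z\rangle+o(\epsilon^2).$$
Using $X^\top\bar BX=\Theta+O(\epsilon^2)$, we obtain
$$L=\|A\|_F^2-\|X_a^\top\bar BX_a\|_F^2-\|\Theta_b\|_F^2+o(\epsilon^2).$$

By a Schur complement and (P2), the top $k$ eigenvalues of $\bar B$ are $\lambda_i+\epsilon^2\|R\|_F^2/\lambda_i+o(\epsilon^2)$. Also $\bar BX_a-X_a\Theta_a=O(\epsilon^{3/2})$. The eigenvalues of $X_a^\top\bar BX_a$ therefore have the same expansion for $i\le j$. Thus
$$L=\mathrm{const}-\|\Theta_b\|_F^2+o(\epsilon^2),$$
with a constant that does not depend on time.

Since $L$ decreases, $\|\hat T\|_F$ cannot drop by more than $o(1)$ between non-exceptional times. It changes by $o(1)$ during the exceptional stretches. As $\|\hat T\|\le\rho+o(1)$, the relation $\hat T^2=\rho^2I+o(1)$ persists until $t_1$. Each step is small, so no eigenvalue changes sign. This proves (R1).

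**Step 8: freshness at the edges.** By (P3), that relation implies $W(R)^2y=\rho^2y+o(1)$. Fix $h\in\mathbb N$ and put $q=(\mathsf w(R)/\rho)^{2h}$. For a Wick product $\mathsf a$, (P3) gives
$$\|y^\top\mathsf a(W)y\|\le\|q\,\mathsf a\,q\|+o(1).$$

Suppose that $\mathsf a$ has a fresh letter. Split each letter into a multiple of $\hat R=R/\|R\|_F$ and an orthogonal part. Each resulting term of $\mathsf a$, or its adjoint, begins with $\ell(\hat R)^i\ell(S)$ for some $S\perp R$. We have
$$\|q\,\ell(\hat R)^i\ell(S)\|^2=\|S\|_F^2\int(\lambda/\rho)^{4h}\,\mathsf U_i(2\lambda/\rho)^2\,\mu_R(d\lambda).$$
This tends to zero as $h\to\infty$, which proves (R4). ∎

### C.6 Proof of Lemma B.6

In this proof, $Y,T,R,s,\sigma$ are frozen at $t_1$. Sums run over the window $[t_1,t_1+1/s]$.

**Step 1: following individual vectors.** Assume provisionally that $\mathrm{dist}(X)\le C_1\sigma$. Constants $C'$ may depend on $C_1$, while $c$ and $C$ in this step do not. By (5) and (6),

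$$\|[U,X]^\top N[U,X]\|+\|K\|+\|\Theta-X^\top AX\|\le C's. \tag{16}$$

By (6), $X-\eta G=XJ+\eta BX\Theta$, where $J=I-\eta\Theta^2-\frac\eta2(K\Theta+\Theta K)$. For $x=Xv$, put
$$w=\Theta J^{-1}v,\qquad x^+=x+\eta BXw.$$
This is a linear bijection from $\mathrm{span}(X)$ to $\mathrm{span}(X^+)$. We have $X^\top Bx=(I-\eta\Theta^2)w+O(s|x|)$ and $\Pi x^+=\Pi x+\eta\Pi NXw$. For $|x|\le2$, (16) and Young's inequality give

$$|x^+|^2\ge|x|^2+\eta|w|^2-C's^2,\qquad |\Pi x^+|^2\le|\Pi x|^2+\tfrac\eta8|w|^2+C's^2. \tag{17}$$

Also $|w|\ge c|U^\top x|^2-C's$. Subtracting the two inequalities,

$$|U^\top x^+|^2\ge|U^\top x|^2+c|U^\top x|^4+c|w|^2-C's^2. \tag{18}$$

Take a unit vector in $\mathrm{span}(X_t)$, and let $x_i$ be its preimages. By (17), $|x_i|\le2$. By (18), for $i<t$,
$$|U^\top x_i|^2+\sum_{l<i}|w_l|^2\le\frac{C}{t-i}+C's.$$
Cauchy–Schwarz on dyadic ranges of $t-i$ gives $\sum|w_l|\le C\log(1/s)+C'$. Since $|\Pi x^+-\Pi x|\le C\epsilon|w|$,
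$$\mathrm{dist}(X_t)\le2\,\mathrm{dist}(X_{t_1})+C\epsilon\log(1/s)+C'\epsilon.$$
By (R1) and (R3), this is less than $C_1\sigma$ for a suitable $C_1$ independent of $M$. So (16)–(18) hold throughout the window.

If the final vector has $|U^\top x|=O(\sqrt s)$, then (18) gives $\sum|w_l|=O(1)$ and $|U^\top x_{t_1}|=O(\sqrt s)$. Consequently:

$$\text{a bounded }x\in\mathrm{span}(X_t)\text{ with }|U^\top x|=O(\sqrt s)\text{ lies within }O(\sqrt s)\text{ of }\mathrm{span}(Y). \tag{19}$$

**Step 2: most times are good.** Let $\alpha_1\ge\dots\ge\alpha_r$ be the eigenvalues of $X^\top UU^\top X$. Divide the inequalities in (17) and apply the min–max principle. This gives
$$\alpha_i^+\ge\min\{\alpha_i+c\alpha_i^2-C's^2,\ 1/2\}.$$
For large $M$, an eigenvalue above $\lambda_kMs/2$ increases to $1/2$ and then stays at least $1/2$. On the way, it spends $O(1/\alpha)$ steps in each range $[\alpha,2\alpha]$. At $t_1$, we have $\alpha_{j+1}\ge\lambda_kMs-C's$. Hence $\alpha_{j+1}\ge1/2$ throughout the second half of the window.

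For a constant $\Lambda\ge M$, call a time *good* if it has a level, $\Gamma\le\Lambda\sqrt s$, and no $\alpha_i$ lies in $[\Lambda s,1/2)$. By Lemmas B.1 and B.3, only $O(1/(\Lambda s))$ times are bad.

Let $\bar\alpha$ be the largest $\alpha_i$ below $1/2$, or zero if there is none. Applying $g$ to the eigenvectors of $X^\top AX$ gives $\|g\|\lesssim\Gamma+\sqrt{\bar\alpha}+\sqrt s$. The preceding time counts and $\sum\Gamma^2=O(1)$ now yield

$$\sum\sqrt s\,\|g\|=O(1),\qquad \sum_{\rm bad}\sqrt s\,\|g\|=O(\Lambda^{-1/2}). \tag{20}$$

At a good time, both $L$ and $L^+$ are within $o(1)$ of one of the finitely many values $\sum_{i>l}\lambda_i^2$. Since $L$ decreases, $\sum_{\rm good}\|G\|^2=o(1)$. Thus

$$\sum_{\rm good}\sqrt s\,\|G\|=o(1). \tag{21}$$

Write $Y_t$ and $R_t$ for the unlearned frame and the unlearned part at a good time. For fixed $\Lambda$, we have $U^\top Y_t=O(\sqrt s)$, $K=o(s)$ and $A-Z=R_t+O(\sqrt s)$. In particular, $N=\mathcal E(R_t)+o(s)$.

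**Step 3: learned components stay learned.** We claim that $\mathrm{range}(R_t)\subset\mathrm{range}(R)$ up to $o(1)$. For a simple spectrum this is immediate, since the level is at least $j$.

For a flat spectrum, take a unit $u\in\mathrm{span}(U)$ with $Ru=0$. Put $v=X^\top u$, $e=(I-P)u$ and $z=(I-P)\Pi e$. Initially $e=o(1)$. Since $A$ is a projector,
$$(I-P)APAPu=(I-P)\Pi z,\qquad e^\top(I-P)\Pi z=|z|^2.$$
Together with (16), these give $|Gv|\le|z|+O(\epsilon)$. Write $e=Ae+P\Pi e+z$, where $|P\Pi e|=|X^\top Ae|\le\|g\|+O(\epsilon)$. Then
$$e^\top g\Theta v=|z|^2+O\big(\epsilon|z|+\epsilon^2+s\|g\|+\|U^\top NZ\|\big).$$
Testing the distance from $u$ to $\mathrm{span}(X^+)$ with $(X-\eta G)v$ gives
$$|e^+|^2\le|e+\eta Gv|^2\le|e|^2+C\big(\epsilon^2+s\|g\|+\|U^\top NZ\|\big).$$
The last norm is $O(s)$ always. At good times it is $o(s)$, by (P1) and (P2). Summing gives $|e|^2\le O(1/\Lambda)+o(1)$. Since $\Lambda$ is arbitrary, the claim follows.

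Therefore $R_t=c_tR+S_t+o(1)$, where $c_t=\|R_t\|_F^2/\|R\|_F^2\in[0,1]$ and $S_t$ is fresh for $R$. By (R4),

$$\epsilon\,Y^\top W(R_t)Y=c_tT+o(s). \tag{22}$$

**Step 4: negative directions survive.** Let $\psi\in\mathrm{span}(Y)$ be a unit vector corresponding to an eigenvalue $\theta<0$ of $T$. Define
$$\Upsilon_t=\min_{x\in\mathrm{span}(X_t)}\big\{x^\top Ax/s+|x-\psi|^2\big\}\le1.$$
By (R2), $\Upsilon_{t_1}=o(1)$. Let $x=Xv$ be the minimizer, and let $z=Ax/s+x-\psi$. Then
$$z\perp X,\qquad |z|\lesssim\sqrt{\Upsilon/s},\qquad |X^\top Ax|\le s\sqrt\Upsilon,\qquad |Bx|\lesssim\sqrt{s\Upsilon}+\epsilon.$$

By (6), $\mathrm{span}(X^+)$ contains $x+\eta gw$ for some $w=\Theta v+O(\|K\|)$. By (16), $w=O(s)$. Hence

$$\Upsilon^+\le\Upsilon+2\eta\,z^\top gw+O(s\|g\|^2). \tag{23}$$

At bad times, the middle term is $O(\sqrt s\|g\|)$. At good times, (19) applies to both $x$ and $Y_t$. With (22), it gives
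$$Y_t^\top Nx=c_t\theta\,Y_t^\top x+O(s\sqrt\Upsilon)+o(s).$$
Thus $w-c_t\theta v$ is $O(s\sqrt\Upsilon)+o(s)$ in the unlearned block. In the learned block it is $O(s)$, and there $\|g_a\|\lesssim\|G\|$. Since $z^\top gv=z^\top Bx$,
$$|z^\top gw|\lesssim(s+\sqrt s\|g\|)\Upsilon+\epsilon\sqrt s+o(\sqrt s\|g\|)+\sqrt s\|G\|.$$
The implied constant does not depend on $\Lambda$.

Apply Gronwall's inequality to (23), using (20) and (21). This gives $\Upsilon\le O(\Lambda^{-1/2})+o(1)$ throughout the window. Hence $\Upsilon=o(1)$.

**Step 5: the next entry time.** Take $\Lambda=M$, and choose a good time $t$ in the second half of the window. Its level is some $j'>j$. By (19), $Y_t=YO+O(\sqrt s)$ for a matrix $O$ with orthonormal columns.

The $r-p$ minimizers in Step 4 are nearly orthonormal. They have $|U^\top x|=o(\sqrt s)$, and they lie within $O(s)$ of $\mathrm{span}(Y_t)$ because $\Theta v=O(s)$. Thus $r-j'\ge r-p$. Moreover, $\mathrm{range}(O)$ contains the negative eigenspace of $T$, up to $o(1)$.

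Suppose that $j'<k$. Then $c_t$ is bounded away from $0$ and $1$. By (22), the new matrix $T$ is $c_tO^\top TO+o(s)$. Up to $o(s)$, this is $c_t$ times the direct sum of the old negative part and a compression of the old positive part. This proves (R1).

The new negative eigenspace is within $o(1)$ of the span of the minimizers. Together with $U^\top Y_t=O(\sqrt s)$, this proves (R2). Conditions (R3) and (R4) are inherited, since $\sqrt s=o(\sigma)$ and a matrix that is fresh for $R_t$ is, up to $o(1)$, fresh for $R$.

Finally, normalize $R$ and $R_t$ to unit matrices $\hat R$ and $\hat R_t$. Expanding the Wick power ${:}\hat R_t^{\,l}{:}$ and using (R4),
$$y^\top\mathsf U_l(W(\hat R_t))y=c_t^{l/2}\,y^\top\mathsf U_l(W(\hat R))y+o(1).$$
Every limiting spectral measure of $W(\hat R_t)$ at $y$ therefore has a density with respect to the semicircle law. This density is the kernel (4), with $c=\sqrt{c_t}$, integrated against a positive matrix measure of mass $I$. It is bounded below by a positive multiple of $I$. Compression by $O$ preserves the bound, which proves (R5). ∎

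### C.7 Proof of Theorem 3.1

Lemma B.4 gives an entry time of level $0$. Consider an entry time of level $j<\min(p,k)$. We show that its plateau ends.

After $\epsilon^{-3}$ steps on the plateau, Lemma B.5 and (9) show that $\Theta_b$ has a positive eigenvalue of order $\epsilon$. There is also a unit $u\perp X$ within $o(1)$ of $\mathrm{range}(R)$. By (7), there is a direction of curvature at most $-c\epsilon+O(\|K\|)$. By (11), $\|K\|=o(\epsilon)$.

In setting (a), an infinite plateau would give a limit point with negative curvature, contrary to Lemma B.2.

In setting (b), take $D=\lceil\epsilon^{-9/8}\rceil$. On the plateau, $D\epsilon(\|g\|+\epsilon)\lesssim\epsilon^{3/8}$, and $\epsilon^{-1/9}/D=o(\epsilon)$. By Lemma B.2, none of these times before $t_{\rm p}$ is $D$-quiet. The plateau therefore lasts $O(\epsilon^{-63/8})=o(t_{\rm p})$ steps.

Lemma B.6 then raises the level without exceeding $p$. After at most $k$ repetitions, the level is $\min(p,k)$. In setting (b), this happens at a time $o(t_{\rm p})$, so each use of Lemmas B.2 and B.6 was within its time range.

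If $p\ge k$, the loss is now $o(1)$ and remains so. Lemma B.1 gives linear convergence, from this time in setting (a) and from $t_{\rm p}$ in setting (b). This proves i).

If $p<k$, Lemma B.5 shows that every later time has level $p$. The loss at those times is $\sum_{i>p}\lambda_i^2+o(1)$, and by descent it was never smaller than $\sum_{i>p}\lambda_i^2-o(1)$. Since $L_t=(1+O(\epsilon))\|Z_t-A\|_F^2$ by (P1), this proves ii). ∎
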